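# The affine hull of the junction tree formulation for influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** An influence diagram can be solved by an integer program on the moments of a rooted junction tree, strengthened by equations that express conditional independences. We determine all the valid equations of this formulation. They are generated by one family, whose members each involve a single decision cluster, and they can be computed in polynomial time. The resulting linear program can be rounded to a policy at the cost of a product of ranks, one per decision. These ranks are governed by minimum cuts in the graph, and no polynomial algorithm achieves a smaller power of this ratio unless P = NP. We also find the exact limit of independence cuts. Taken all together, they describe the affine hull of another diagram, in which every decision learns what its ancestor decisions saw and did. In sequential problems they therefore stop exactly at the perfect recall value. The new equations can improve on that value by an unbounded factor.

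## 1 Introduction

This paper asks which linear equations can be added to the junction tree formulation of an influence diagram, and how much they help. We begin with the formulation, which is due to Parmentier, Cohen, Leclère, Obozinski and Salmon [2019], and with a small example.

### 1.1 Influence diagrams and their moments

An *influence diagram* is an acyclic digraph $G=(V,E)$ whose vertices are split into decisions $V^a$ and other vertices $V^s$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family. Each vertex has a finite state space $\mathcal X_v$ with at least two elements, and $\mathcal X_C=\prod_{v\in C}\mathcal X_v$.

A *parametrization* gives a conditional table $p_v$ to each $v\in V^s$, and a reward function $r_v$ to each vertex in a set $V^r\subseteq V^s$ of sinks. A *policy* $\delta$ gives a conditional distribution $\delta_v$, called a *rule*, to each decision. It induces the law

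$$\mathbb P_\delta(x)=\prod_{v\in V^s}p_v(x_v\mid x_{\mathrm{pa}(v)})\prod_{v\in V^a}\delta_v(x_v\mid x_{\mathrm{pa}(v)}).\tag{1}$$

The maximum expected utility, MEU, is the maximum over policies of $U(\delta)=\mathbb E_\delta\sum_{v\in V^r}r_v(X_v)$.

A *rooted junction tree* (RJT) has an empty root cluster and one further cluster $C_v\supseteq\mathrm{fa}(v)$ for each vertex $v$. The clusters containing $v$ must form a subtree whose top node is $C_v$. Hence $\check C_v=C_v\setminus\{v\}$ is contained in the parent cluster of $C_v$. Apart from the empty root, these are the trees on which Parmentier et al. write their programs.

The *moments* $\mu^\delta$ of a policy are the marginals of $\mathbb P_\delta$ on the clusters, and $\mathcal S(G)$ is the set of all $\mu^\delta$. For any real vector $\mu$ indexed in the same way, let $\mu_{\check C_v}$ be the marginal on $\check C_v$ of the component attached to the parent of $C_v$. Moments satisfy the linear equations

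$$\sum_{x_v}\mu_{C_v}=\mu_{\check C_v}\quad(v\in V),\qquad \mu_{C_v}=\mu_{\check C_v}\,p_v\quad(v\in V^s),\tag{2}$$

and the bilinear equations

$$\mu_{C_v}=\mu_{\check C_v}\,\delta_v\quad(v\in V^a).\tag{3}$$

Let $\overline{\mathcal P}$ be the set of nonnegative solutions of (2) with $\mu_\emptyset=1$. The integer program maximizes $\sum_{v\in V^r}\langle r_v,\mu_v\rangle$ over $\mu\in\overline{\mathcal P}$ and binary $\delta$. It replaces (3) by the McCormick inequalities

$$\mu_{\check C_v}-(1-\delta_v)\beta_v\le\mu_{C_v}\le\delta_v\beta_v,$$

where $\beta_v$ bounds $\mu^\delta_{\check C_v}$ from above for every policy.

Parmentier et al. strengthen this program with *independence cuts*, which fix conditional distributions that no policy can change. For each set of vertices they find the strongest such cut, and they choose the sets heuristically. The best that any equations on the moments could achieve is the polytope

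$$\mathcal P^*=\mathrm{aff}\,\mathcal S(G)\cap\{\mu\ge0\}.$$

We ask what $\mathcal P^*$ is, whether independence cuts describe it, and how far its optimal value $z^*$ can be from the MEU.

### 1.2 An equation that independence does not explain

**Example 1.** Take the arcs $s\to a\to t\to b$ and a utility vertex $w$ with parents $s,a,b$. The decisions are $a$ and $b$. The vertices $s,a,b$ have states $\{0,\dots,k-1\}$, and $s$ is uniform. The vertex $t$ is binary, with an arbitrary positive table $p(t\mid a)$. The reward is $1$ if $b=s$ and $0$ otherwise. Thus $a$ encodes a message and $b$ decodes it.

In every RJT we have $C_a=\{s,a\}$ and $C_b=\{s,a,t,b\}$. Using the same letter for a vertex and its state, the condition

$$\sum_a\frac{\mu_{C_b}(s,a,t,b)}{p(t\mid a)}\quad\text{does not depend on }s\tag{4}$$

is linear in $\mu$. It is valid, because for $\mu=\mu^\delta$ the sum equals $\delta_b(b\mid t)/k$. We shall see that (4) makes the relaxation exact, with value less than $2/k$. All independence cuts together, with the best McCormick bounds, leave the value at $1$.

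### 1.3 Literature

Lauritzen and Nilsson [2001] introduced *soluble* diagrams, on which coordinate ascent finds an optimal policy. Upper bounds for other diagrams can be obtained from *soluble relaxations*, which add arcs into decisions until the diagram becomes soluble [Khaled et al., 2013]. Parmentier et al. [2019] showed that, on suitable trees, their linear program is exact for soluble diagrams and is at least as tight as a given soluble relaxation.

Cohen and Parmentier [2022] studied these cuts for memoryless policies in partially observed Markov decision processes (POMDPs). They proved that their relaxation remains an upper bound on the perfect recall value. Later work adds risk aversion [Herrala et al., 2024] or develops other formulations [Terho et al., 2026]. We know of no description of $\mathrm{aff}\,\mathcal S(G)$ for general diagrams, and of no rounding guarantee for the junction tree relaxation beyond the soluble case. Mauá et al. [2012] give an approximation scheme when the treewidth and the state spaces are both bounded. Our guarantee allows state spaces of any size.

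One special case of our question is classical. If each decision has its own exogenous observation and the entire joint law is kept, the affine hull is given by the no-signalling equations [Collins and Gisin, 2004; Abramsky and Brandenburger, 2011]. These have been used to relax team problems [Saldi et al., 2019] and channel coding [Matthews, 2012]. Equation (4) is one of Matthews's constraints written in moments. Dividing by a table before marginalizing is also the device behind the constraints of Verma and Pearl [1990]. Other borrowed techniques are credited where they appear.

### 1.4 Contributions

- For every diagram, parametrization and RJT, we describe $\mathrm{aff}\,\mathcal S(G)$ by *belief cuts*, compute them in polynomial time, and give the dimension (Theorem 1).
- We bound the ranks that appear in this description by minimum cuts. For generic tables the bound is tight up to a factor depending only on the graph (Theorem 2).
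- We round any point of $\mathcal P^*$ to a policy, losing at most a product $\Gamma$ of these ranks (Theorem 3). Exactness on soluble diagrams is the case $\Gamma=1$. Achieving $\Gamma^{1-\varepsilon}$ is NP-hard (Proposition 1).
- We determine the limit of the independence cuts as the clusters grow (Theorem 4) and, for positive tables, the limit of the belief cuts (Theorem 5). This gives a graphical criterion for the two to agree (Corollary 2).

### 1.5 Organization of the paper

Section 2 collects the tools we need. Section 3 describes the affine hull on a given tree, and Section 4 studies the strength of the resulting relaxation. Section 5 allows arbitrarily large clusters. The longer proofs are in the appendices.

## 2 Tools from graphical models

### 2.1 Rooted junction trees

If $u$ is a parent of $v$, then $u\in C_v$, so $C_u$ lies strictly above $C_v$. By induction this holds for every ancestor $u$ of $v$. Every vertex of $\check C_v$ also has its own cluster strictly above $C_v$, so $\check C_v$ contains no descendant of $v$. This is why moments satisfy (2) and (3). It also shows that $\mu^\delta_{\check C_v}$ does not depend on $\delta_v$.

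If $C_v$ is a leaf, then $v$ is a sink, and deleting $C_v$ leaves an RJT on $G-v$.

Throughout the paper we fix a default action $0_v$ for each decision $v$.

### 2.2 Independence cuts

For $C\subseteq V$, let $A(C)$ consist of $C$ and its ancestors. Let $F(C)$ be the union of the families of the decisions in $A(C)$. The *moral graph* $N(C)$ has vertex set $A(C)$, and joins two vertices when both lie in the family of some vertex of $A(C)$. Paths include their ends and may consist of one vertex.

Let $\nu$ be the law induced by the uniform policy. Its support contains that of every $\mathbb P_\delta$. We set $\nu_{D\mid M}=0$ wherever $\nu_M=0$.

**Definition 1.** Let $D,M\subseteq V$ be disjoint, possibly empty. Suppose that $M$ meets every path from $D$ to $F(D\cup M)$ in $N(D\cup M)$. The corresponding *independence cut* is

$$\mu_{D\cup M}=\mu_M\,\nu_{D\mid M}.\tag{5}$$

Parmentier et al. add a new parent $\vartheta_v$ to each decision and require $M$ to d-separate $D$ from these new vertices. By the moralization criterion [Lauritzen et al., 1990], this is the same condition.

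**Lemma 1.** *Every $\mathbb P_\delta$ satisfies every independence cut.*

*Proof.* Put $A=A(D\cup M)$. Let $R$ be the set of vertices joined to $F(D\cup M)$ by a path avoiding $M$, and let $L=A\setminus(M\cup R)$. Then $D\subseteq L$. Among the families of vertices of $A$, none meets both $L$ and $R$, and no decision family meets $L$. Hence

$$\mathbb P_\delta(x_A)=f(x_L,x_M)\,g_\delta(x_R,x_M),$$

where $f$ does not depend on $\delta$. The conditional law of $X_D$ given $x_M$ is therefore the same for all policies that give $x_M$ positive probability. If there is such a policy, the uniform policy is one. ∎

## 3 The affine hull on a rooted junction tree

### 3.1 Belief cuts

Fix a parametrized diagram and an RJT. For a decision $v$, let $H_v=C_v\setminus\mathrm{fa}(v)$ be the part of its cluster that it does not observe. We write $\mu_{C_v}(h,y,i)$, where $h\in\mathcal X_{H_v}$, $y\in\mathcal X_{\mathrm{pa}(v)}$ and $i\in\mathcal X_v$.

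**Definition 2.** The *belief space* of $v$ at $y$ is

$$\mathcal B_v(y)=\mathrm{span}\{\mu^\delta_{\check C_v}(\cdot,y):\delta\text{ a policy}\}\subseteq\mathbb R^{\mathcal X_{H_v}}.$$

The *belief rank* of $v$ is $d_v=\max_y\dim\mathcal B_v(y)$. The *belief cuts* are the linear conditions

$$\mu_{C_v}(\cdot,y,i)\in\mathcal B_v(y)\qquad(v\in V^a,\ y\in\mathcal X_{\mathrm{pa}(v)},\ i\in\mathcal X_v).\tag{6}$$

They are valid by (3). In the language of Sherali and Adams [1990], we multiply each homogeneous equation satisfied by the slice $\mu_{\check C_v}(\cdot,y)$ by $\delta_v(i\mid y)$. The next theorem shows that nothing else is needed. In particular, no further equation links different clusters or different observations.

**Theorem 1.** *The affine hull of $\mathcal S(G)$ is defined by $\mu_\emptyset=1$, (2) and (6). Thus $\mathcal P^*$ is $\overline{\mathcal P}$ with the belief cuts added, and*

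$$\dim\mathcal P^*=\sum_{v\in V^a}(|\mathcal X_v|-1)\sum_y\dim\mathcal B_v(y).\tag{7}$$

*For rational tables, the belief cuts can be computed in time polynomial in the encoding length of the tables and in $\sum_v|\mathcal X_{C_v}|$.*

*Proof of the description and of (7).* Let $\mathcal L$ be the linear space defined by (2) and (6). It contains $\mathcal S(G)$. We show by induction on $|V|$ that $\mathcal S(G)$ spans $\mathcal L$, and that $\dim\mathcal L$ exceeds the right side of (7) by one. This suffices, because $\mu_\emptyset=1$ on $\mathcal S(G)$. When $V$ is empty, $\mathcal L=\mathbb R$.

Let $C_v$ be a leaf. Deleting $v$ changes no other belief space. Forgetting $\mu_{C_v}$ therefore maps $\mathcal L$ into the corresponding space for $G-v$, and it maps $\mathcal S(G)$ onto $\mathcal S(G-v)$. By induction, the map is onto, and every element of $\mathcal L$ is a linear combination of moments plus an element $\eta$ of its kernel.

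If $v\in V^s$, the kernel is zero by (2). If $v$ is a decision, the kernel consists of the vectors that vanish outside $C_v$ and satisfy

$$\eta_{C_v}(\cdot,y,i)\in\mathcal B_v(y),\qquad\sum_i\eta_{C_v}(\cdot,y,i)=0.$$

Its dimension is $(|\mathcal X_v|-1)\sum_y\dim\mathcal B_v(y)$. It is spanned by vectors with only two nonzero slices: a slice $\varphi=\mu^\delta_{\check C_v}(\cdot,y)$ at $(y,i)$, where $i\ne0_v$, and the slice $-\varphi$ at $(y,0_v)$.

Modify $\delta$ in two ways, so that on observing $y$ the decision $v$ plays $i$ in the first and $0_v$ in the second. Since $C_v$ is a leaf, the difference between the two vectors of moments is exactly the vector above. Hence the kernel lies in the span of $\mathcal S(G)$. ∎

### 3.2 Computing the cuts

There are exponentially many deterministic policies, but a short list spans the moments on any one cluster. We propagate such lists down the tree, as in the equivalence test for probabilistic automata of Tzeng [1992]. Call a deterministic rule for $v$ *elementary* if it plays $0_v$ at all observations but at most one.

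**Algorithm 1.** Give the root a list containing one deterministic policy. Visit the clusters $C_v$ from the root downwards, and let $\Pi$ be the list of the parent cluster.

1. If $v\in V^s$, take the members of $\Pi$ as candidates.
2. If $v\in V^a$, output $\mathcal B_v(y)=\mathrm{span}\{\mu^\delta_{\check C_v}(\cdot,y):\delta\in\Pi\}$ for every $y$. Take as candidates all policies obtained from a member of $\Pi$ by replacing $\delta_v$ with an elementary rule.
3. Give $C_v$ a maximal list of candidates whose moments on $C_v$ are linearly independent.

*End of the proof of Theorem 1.* We claim that, on each cluster, the moments of its list span those of all policies. If this holds for the parent of $C_v$, it holds on $\check C_v$ by marginalization, so step 2 outputs the correct spaces. For $v\in V^s$, the claim passes to $C_v$ by (2). For a decision it passes by the bilinearity of (3), since $\mu^\delta_{\check C_v}$ does not depend on $\delta_v$ and the elementary rules affinely span all rules.

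The list of a cluster $C$ has at most $|\mathcal X_C|$ members, and $v$ has at most $|\mathcal X_{\mathrm{fa}(v)}|$ elementary rules. The moments of each candidate are computed by one pass down the tree. Candidates are deterministic, so these moments lie in $[0,1]$ and have the product of all input denominators as a common denominator. Gaussian elimination then performs step 3, and converts each $\mathcal B_v(y)$ into equations, in polynomial time. ∎

**Remark 1.** The same proof gives all equations in the variables $(\mu,\delta)$. Add $\sum_i\delta_v(i\mid y)=\mu_\emptyset$, and require the pair $(\mu_{C_v}(\cdot,y,i),\delta_v(i\mid y))$ to lie in the span of the pairs $(\mu^{\delta'}_{\check C_v}(\cdot,y),1)$, where $\delta'$ ranges over policies.

It also applies at a node of a branch-and-bound tree, where some actions are forbidden at some observations. One sets the forbidden slices to zero, chooses an allowed default for each observation, and takes spans over the remaining policies.

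### 3.3 Belief ranks in terms of the graph

Call $Z\subseteq A(\check C_v)\setminus\mathrm{pa}(v)$ a *separator* for $v$ if $Z\cup\mathrm{pa}(v)$ meets every path from $H_v$ to $F(\check C_v)$ in $N(\check C_v)$. The set $H_v$ is always a separator. The cut that Parmentier et al. place on $C_v$ corresponds to the smallest separator contained in $H_v$. Belief cuts also exploit separators outside the cluster.

**Theorem 2.** *Let $v$ be a decision, let $y\in\mathcal X_{\mathrm{pa}(v)}$, and let $Z$ range over the separators for $v$. Fix the state spaces. Then*

$$\min_Z2^{-|Z|}|\mathcal X_Z|\ \le\ \dim\mathcal B_v(y)\ \le\ \min_Z|\mathcal X_Z|,$$

*where the upper bound holds for all tables and the lower bound for almost all tables. If every state space has $\kappa$ elements and $\lambda=\min_Z|Z|$, then for almost all tables*

$$(\kappa-1)^\lambda\le\dim\mathcal B_v(y)\le\kappa^\lambda.$$

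The proof is in Appendix A. Structured tables can give much smaller ranks. In a POMDP with decision clusters $\{s_t,o_t,a_t\}$, for example, $d_{a_t}$ is at most the rank of the transition table $p(s_t\mid s_{t-1},a_{t-1})$, whatever the number of states.

## 4 Strength of the relaxation

### 4.1 Rounding

Put $\gamma_v=\min(d_v,|\mathcal X_v|)$. Let $\Gamma$ be the maximum, over paths from the root to a leaf of the RJT, of the product of the $\gamma_v$ for the decisions $v$ with $C_v$ on the path.

**Theorem 3.** *From any rational $\mu\in\mathcal P^*$ one can compute in polynomial time a policy $\delta$ such that $\mu\le\Gamma\mu^\delta$ componentwise. Consequently, for nonnegative rewards, one can compute in polynomial time a policy with*

$$U(\delta)\le\mathrm{MEU}\le z^*\le\Gamma\,U(\delta).$$

For a soluble diagram, Parmentier et al. [2019, Section 6] construct a tree on which the empty set is a separator for every decision. Theorem 2 then gives $\Gamma=1$, and we recover their exactness theorem. More generally, a decision with a separator consisting of one binary vertex costs at most a factor of two, however many actions and observations it has.

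The rounding uses the normalized maximum likelihood distribution of Shtarkov [1987]. Its normalizing constant is controlled by the following known inequality (compare Matsumoto and Kimura [2018]).

**Lemma 2.** *Every row-stochastic matrix $K$ satisfies $\sum_i\max_hK(h,i)\le\mathrm{rank}\,K$.*

*Proof.* Choose a row $h(i)$ that maximizes column $i$. The square matrix with entries $K(h(i),j)$ is stochastic, and its trace is the sum to be bounded. It has at most $\mathrm{rank}\,K$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most one. ∎

*Proof of Theorem 3.* Fix a decision $v$ and an observation $y$. On the rows $h$ with $\mu_{\check C_v}(h,y)>0$, define

$$K(h,i)=\frac{\mu_{C_v}(h,y,i)}{\mu_{\check C_v}(h,y)}.$$

If there is no such row, choose $\delta_v(\cdot\mid y)$ arbitrarily. Otherwise $K$ is row-stochastic by (2), and its rank is at most $\gamma_v$ by (6). Set

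$$\delta_v(i\mid y)=\frac{\max_hK(h,i)}{\sum_j\max_hK(h,j)}.$$

Lemma 2 gives $K(h,i)\le\gamma_v\delta_v(i\mid y)$. On the omitted rows $\mu_{C_v}$ vanishes. Therefore

$$\mu_{C_v}\le\gamma_v\,\mu_{\check C_v}\,\delta_v.\tag{8}$$

We now descend the tree, starting from $\mu_\emptyset=\mu^\delta_\emptyset$. Suppose that $\mu\le c\,\mu^\delta$ on the parent of $C_v$, and hence on $\check C_v$. If $v\in V^s$, the same inequality holds on $C_v$ by (2). If $v$ is a decision, it holds with constant $c\gamma_v$ by (8) and (3). Thus $\mu\le\Gamma\mu^\delta$.

For the last statement, apply this to an optimal point of $\mathcal P^*$, which can be found in polynomial time by Theorem 1. ∎

### 4.2 Optimality of the guarantee

**Example 2.** Let $a$ and $b$ be decisions with no parents and $d$ actions each. Let $t$ copy $a$ with probability $\eta>0$, and be uniform otherwise. A utility vertex $w$ pays $1$ if $b=t$ and $0$ otherwise. Use the path of clusters $\{a\}$, $\{a,t\}$, $\{t,b\}$, $\{t,b,w\}$.

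Then $\mathcal B_a=\mathbb R$ and $\mathcal B_b=\mathbb R^d$, so $\Gamma=d$ and $\mathcal P^*=\overline{\mathcal P}$. Hence $z^*=1$, while $\mathrm{MEU}=\eta+(1-\eta)/d$. The ratio tends to $\Gamma$ as $\eta\to0$.

Other polynomial algorithms cannot do much better. A *projection game* consists of a distribution on pairs of questions $(x,y)$ and maps $\pi_{xy}$ between two alphabets. Its value is the maximum over functions $f,g$ of $\Pr[\pi_{xy}(f(x))=g(y)]$. Minzer and Zheng [2024] prove the following. For every $\eta>0$ there are arbitrarily large constants $q$ such that, for alphabets of size at most $q$, it is NP-hard to distinguish value at least $1/2$ from value at most $q^{-1+\eta}$.

**Proposition 1.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial algorithm always returns a policy of value at least $\mathrm{MEU}/\Gamma^{1-\varepsilon}$. This holds for one fixed diagram with six vertices, one fixed RJT, and rewards in $\{0,1\}$.*

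*Proof.* Generate the questions by two chance vertices $x\to y$. Let the decision $a$ observe $x$ and the decision $b$ observe $y$. Let $t=\pi_{xy}(a)$, and let $w$ pay $1$ if $t=b$. The MEU is the value of the game. On the path of clusters

$$\{x\},\ \{x,a\},\ \{x,a,y\},\ \{x,a,y,t\},\ \{y,t,b\},\ \{t,b,w\},$$

we have $d_a=1$ and $d_b\le q$, so $\Gamma\le q$. Take $\eta=\varepsilon/2$ and $q^{\varepsilon/2}>2$. If the game has value at least $1/2$, the algorithm returns a policy of value at least $\frac12q^{-1+\varepsilon}>q^{-1+\eta}$. Evaluating this policy distinguishes the two cases. ∎

## 5 Valid equations on large clusters

Enlarging the clusters makes more equations available. To find the limit of this process, we work with vectors indexed by $\mathcal X_V$. Let $W(G)$ be the linear span of the laws $\mathbb P_\delta$. Let $W_{\mathrm{ind}}(G)$ be the space of real vectors whose marginals satisfy every independence cut.

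On any RJT, the marginals of a probability distribution in $W(G)$ lie in $\mathcal P^*$. If the clusters are the initial segments of a topological order, every point of $\mathcal P^*$ arises in this way. So the distributions in $W(G)$ give the best bound obtainable from equations on the moments, over all trees. In the same way, those in $W_{\mathrm{ind}}(G)$ give the best bound obtainable from independence cuts.

### 5.1 The limit of independence cuts

Let $\widehat G$ be obtained from $G$ by adding an arc from every vertex of $\mathrm{fa}(a)$ to $b$ whenever the decision $a$ is an ancestor of the decision $b$. The information structure of $\widehat G$ is partially nested in the sense of Ho and Chu [1972]. The two graphs have the same ancestor relation and the same parametrizations.

**Theorem 4.** *For every diagram and every parametrization, $W_{\mathrm{ind}}(G)=W(\widehat G)$.*

Thus no independence cut detects that a decision has forgotten what an ancestor saw or did. Apart from this, the cuts miss no linear equation.

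**Corollary 1.** *Suppose that all decisions lie on one directed path. A probability distribution satisfies every independence cut if and only if it is induced by a policy with perfect recall. The best bound obtainable from these cuts is therefore exactly the perfect recall value.*

This covers both families of instances in the experiments of Parmentier et al. The two results are proved in Appendix B.

### 5.2 The limit of belief cuts

For a decision $b$, let $I(b)$ be the set of vertices of $V^s$ with a directed path to $b$ whose interior vertices are all decisions. For $s\in V^s$, put $R_s=\{b\in V^a:s\in I(b)\}$.

**Theorem 5.** *Suppose that all tables are positive. A vector $\mu$ belongs to $W(G)$ if and only if, for every $s\in V^s$,*

$$\sum_{x_{R_s}}\frac{\mu(x)}{\prod_{u\in V^s}p_u(x_u\mid x_{\mathrm{pa}(u)})}\quad\text{does not depend on }x_s.\tag{9}$$

This extends the no-signalling equations to arbitrary diagrams. The proof is in Appendix B.

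**Corollary 2.** *Suppose that all tables are positive. Then $W_{\mathrm{ind}}(G)=W(G)$ if and only if $I(a)\subseteq I(b)$ whenever the decision $a$ is an ancestor of the decision $b$.*

*Proof.* In $\widehat G$, the set $I(b)$ becomes the union of $I(b)$ and the sets $I(a)$ of its decision ancestors. All members of this union are parents of $b$ in $\widehat G$. If the inclusions hold, the systems (9) for $G$ and $\widehat G$ coincide, and Theorem 4 gives the equality.

Otherwise, some $s\in V^s\setminus I(b)$ is a parent of some decision $b$ in $\widehat G$. Let $b$ play a nonconstant function of $x_s$, and let the other decisions be uniform. The resulting law lies in $W(\widehat G)=W_{\mathrm{ind}}(G)$. It violates (9) for $G$, because $b\notin R_s$. ∎

**Example 3.** The memoryless POMDP fails this criterion, and missing equations already appear on two consecutive periods. Use primes for period $t-1$, assume that the tables are positive, and let $C_{a_t}$ contain $s',o',a'$. Then

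$$\sum_{a'}\frac{\mu(s',o',a',o,a)}{p(o'\mid s')\,p(o\mid s',a')}\quad\text{does not depend on }o',$$

where $p(o\mid s',a')=\sum_sp(s\mid s',a')p(o\mid s)$. Indeed, for a policy the sum equals $\mathbb P_\delta(s')\,\delta_{a_t}(a\mid o)$. The equation is violated when $a$ is a nonconstant function of $o'$. By Corollary 1, no collection of independence cuts implies it.

### 5.3 Comparison of the relaxations

**Proposition 2.** *In Example 1, $z^*=\mathrm{MEU}<2/k$ on every RJT. On every RJT, the linear relaxation with all independence cuts and any valid McCormick bounds has value $1$. So does every soluble relaxation.*

*Proof.* Put $m_t=\max_ap(t\mid a)<1$. Let $\mu\in\mathcal P^*$, and denote the sum in (4) by $g(t,b)$. By (2),

$$\sum_bg(t,b)=\sum_a\mu_{C_a}(s,a)=1/k.$$

The objective therefore satisfies

$$\sum_{s,a,t}\mu_{C_b}(s,a,t,s)\le\sum_tm_t\sum_sg(t,s)=\frac{m_0+m_1}{k}.$$

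A policy attains this bound: for $s\in\{0,1\}$ let $a$ maximize the probability that $t=s$, and let $b=t$.

Next consider the policy of $\widehat G$ in which $a$ is uniform and $b=s$. It has value $1$. Its moments $\mu$ lie in $\overline{\mathcal P}$, and satisfy all independence cuts by Theorem 4. Pair them with the uniform $\delta$. At $a$, equation (3) holds, and hence so do the McCormick inequalities. At $b$, a policy with constant $a$ shows that any valid bound satisfies

$$\beta_b(s,a,t)\ge p(t\mid a)/k=k\,\mu_{\check C_b}(s,a,t).$$

Thus $\mu_{\check C_b}-(1-1/k)\beta_b\le0\le\mu_{C_b}\le\beta_b/k$, as required.

Finally, a soluble diagram has no two decisions that are s-reachable from each other [Parmentier et al., 2019, Section 6.1]. In any relaxation, $b$ is s-reachable from its ancestor $a$. Unless the arc $s\to b$ is added, the trail $\vartheta_a\to a\leftarrow s\to w$ is active given $\mathrm{fa}(b)$, so $a$ is s-reachable from $b$. Every soluble relaxation therefore lets $b$ observe $s$. ∎

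**Remark 2.** The separation from independence cuts can be exponential with binary variables and clusters of at most five vertices. Take $n$ copies of Example 1 with $k=2$, in which $t_j$ differs from $a_j$ with probability $1/3$. Let $w_j$ indicate that $b_j=s_j$ and, for $j>1$, that $w_{j-1}=1$. Reward only $w_n$. Join the trees in series, adding $w_{j-1}$ to the clusters of copy $j$.

Equation (4) is valid on the slice $w_{j-1}=1$. The computation above then gives $\mu(w_j=1)\le\frac23\mu(w_{j-1}=1)$ on $\mathcal P^*$. Hence $z^*=\mathrm{MEU}=(2/3)^n$, while independence cuts give $1$ on every tree by Theorem 4.

## Conclusion

All equations of the junction tree formulation follow from its linear constraints and one requirement: after an action is taken, the belief about the hidden part of the cluster must stay in the span of the beliefs reachable at that observation. This requirement can be imposed in polynomial time, and it yields an approximation ratio with an optimal exponent. Independence cuts recover only the equations of the partially nested diagram $\widehat G$.

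We have not tested the new cuts numerically. Algorithm 1 uses exact ranks, so a floating-point implementation would need care. The explicit equations of Example 3 require no rank computation and are a natural place to begin.

## A Proof of Theorem 2

Write $A$, $F$ and $N$ for $A(\check C_v)$, $F(\check C_v)$ and $N(\check C_v)$.

*Upper bound.* Let $Z$ be a separator. Since $A(\check C_v\cup Z)=A$, Lemma 1 applies with $D=H_v\setminus Z$ and $M=Z\cup\mathrm{pa}(v)$. It gives

$$\mathbb P_\delta(h,y)=\sum_{z\in\mathcal X_Z}\mathbb P_\delta(z,y)\,\nu(h\mid z,y).$$

So $\mathcal B_v(y)$ lies in the span of the $|\mathcal X_Z|$ vectors $\nu(\cdot\mid z,y)$.

*Lower bound.* We route information along a maximum flow, as in the rank theorems of Sullivant et al. [2010] and Cui et al. [2016]. Our tables must be normalized, which we arrange by reserving one state at each vertex.

Choose integers $k\ge1$ and $c_u\ge0$ with $k^{c_u}<|\mathcal X_u|$, and put $\ell=\min_Z\sum_{u\in Z}c_u$. We show that $\dim\mathcal B_v(y)\ge k^\ell$ for almost all tables. Taking $k=2$ and each $c_u$ maximal gives the first lower bound, since then $2^{c_u}\ge|\mathcal X_u|/2$. Taking $k=\kappa-1$ and $c_u=1$ gives the second.

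By Menger's theorem with vertex capacities, $N-\mathrm{pa}(v)$ contains paths $P_1,\dots,P_\ell$ from $F$ to $H_v$, at most $c_u$ of which pass through any vertex $u$. For $\xi\in\{1,\dots,k\}^\ell$, define $x^\xi\in\mathcal X_A$ as follows. On $\mathrm{pa}(v)$ it equals $y$. At any other vertex $u$, it is a fixed injective encoding of the tuple $(\xi_j)_{j:u\in P_j}$. Each $u\in A$ then has a state $\bot_u$ used by no $x^\xi$.

For $u\in A\cap V^s$, set $p_u(x_u\mid x_{\mathrm{pa}(u)})=1/|\mathcal X_u|$ whenever $x_{\mathrm{fa}(u)}$ is the restriction of some $x^\xi$. Put all the remaining mass on $\bot_u$. Define a policy $\delta^\xi$ by letting each decision $u\in A$ play $x^\xi_u$ if it observes $x^\xi_{\mathrm{pa}(u)}$, and $\bot_u$ otherwise. Tables and rules outside $A$ are arbitrary.

Consider the square matrix of order $k^\ell$ with entries

$$J(\xi,\zeta)=\mathbb P_{\delta^\xi}\big(X_{\check C_v}=x^\zeta_{\check C_v}\big).$$

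Its diagonal is positive, because $x^\xi$ has positive probability under $\delta^\xi$.

Conversely, let $x\in\mathcal X_A$ have positive probability under $\delta^\xi$ and agree with $x^\zeta$ on $\check C_v$. The state $\bot$ propagates from a vertex to all its children in $A$. Every vertex of $A$ lies in $\check C_v$ or is an ancestor of it, so $x$ contains no $\bot$. Therefore $x$ agrees on each family with some $x^{\xi'}$, and on each decision family with $x^\xi$ itself.

Each edge of $P_j$ lies in a family, so the $j$th encoded coordinate of $x$ is constant along $P_j$. It equals $\xi_j$ at the end in $F$ and $\zeta_j$ at the end in $H_v$. Hence $\xi=\zeta$, and $J$ is diagonal and invertible.

With the policies $\delta^\xi$ fixed, $\det J$ is a polynomial in the tables. It is nonzero at one point of their product of simplices, and hence almost everywhere on it. The rows of $J$ are restrictions of vectors in $\mathcal B_v(y)$, which proves the bound. ∎

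## B Proofs of Section 5

### B.1 Independence cuts

The coordinates used below extend the sequence form [von Stengel, 1996] and the coordinates of Collins and Gisin [2004] to partially ordered decisions.

*Proof of Theorem 4.* Passing from $G$ to $\widehat G$ changes neither $A(C)$ nor $F(C)$, and it adds edges to $N(C)$ only between vertices of $F(C)$. A path to $F(C)$ can be stopped at its first vertex in that set, so the condition of Definition 1 is unchanged. So is $\nu$. Lemma 1 applied to $\widehat G$ now gives $W(\widehat G)\subseteq W_{\mathrm{ind}}(G)$. We prove equality by comparing dimensions.

Call $T\subseteq V^a$ *closed* if it contains every decision ancestor of its members. The union $\mathrm{fa}(T)$ of its families is then the same in $G$ and $\widehat G$. A member of $T$ is *last* if it has no descendant in $T$. A *history* is a pair $(T,z)$ with $T$ closed, $z\in\mathcal X_{\mathrm{fa}(T)}$ and $\nu_{\mathrm{fa}(T)}(z)>0$. For $\mu\in W_{\mathrm{ind}}(G)$, put

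$$\rho_\mu(T,z)=\frac{\mu_{\mathrm{fa}(T)}(z)}{|\mathcal X_T|\,\nu_{\mathrm{fa}(T)}(z)}.$$

The decisions in $A(T)$ are exactly those of $T$. For a policy $\delta$ of $\widehat G$, the factorization (1) on $A(T)$ therefore gives

$$\rho_{\mathbb P_\delta}(T,z)=\prod_{b\in T}\delta_b\big(z_b\mid z_{\mathrm{pa}_{\widehat G}(b)}\big).\tag{10}$$

The cut with $M=\mathrm{fa}(V^a)$ and $D=V\setminus M$ shows that $\rho_\mu$ determines $\mu$.

Let $(T,z)$ be a history, let $b$ be last in $T$, and put $T'=T\setminus\{b\}$ and $C=\mathrm{fa}(T)\setminus\{b\}$. The decisions in $A(C)$ are those of $T'$. Thus $F(C)=\mathrm{fa}(T')\subseteq C$, and there is a cut with $M=\mathrm{fa}(T')$ and $D=C\setminus M$. It says that $\mu_C/\nu_C=\mu_M/\nu_M$ at $z$. Also $\nu_{\mathrm{fa}(T)}=\nu_C/|\mathcal X_b|$, so changing $z_b$ gives another history. Together these facts yield

$$\sum_{z_b}\rho_\mu(T,z)=\rho_\mu\big(T',z_{\mathrm{fa}(T')}\big).\tag{11}$$

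Call a history *reduced* if $z_b\ne0_b$ for every last $b$. The empty history is reduced. If a history is not reduced, (11) expresses its value through histories with fewer default actions. By induction, the values of $\rho_\mu$ on reduced histories determine $\mu$. Hence $\dim W_{\mathrm{ind}}(G)$ is at most the number of reduced histories.

For each reduced history $\sigma=(T,z)$, define a deterministic policy $\delta^\sigma$ of $\widehat G$. A decision $b\in T$ plays $z_b$ when it observes $z_{\mathrm{pa}_{\widehat G}(b)}$. In every other case, every decision plays its default. By (10), the law of $\delta^\sigma$ has $\rho(\sigma)=1$.

Suppose that this law also has $\rho(\tau)\ne0$ for a reduced history $\tau=(T^*,z^*)$. Every last $b$ of $T^*$ plays a nondefault action in $z^*$. So $b\in T$, and $z^*$ agrees with $z$ on $\mathrm{fa}_{\widehat G}(b)$. By the definition of $\widehat G$, these families cover $\mathrm{fa}(T^*)$. Since $T$ is closed, $T^*\subseteq T$, and $z^*$ is a restriction of $z$. Thus $\tau=\sigma$ or $|T^*|<|T|$.

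When the reduced histories are ordered by size, the matrix of these values of $\rho$ is triangular with unit diagonal. The laws of the $\delta^\sigma$ are therefore linearly independent, and $\dim W(\widehat G)\ge\dim W_{\mathrm{ind}}(G)$. ∎

*Proof of Corollary 1.* Let $b_1,\dots,b_n$ be the decisions in the order of the path. Then $\widehat G$ is the perfect recall diagram, and its laws satisfy all the cuts by Theorem 4.

Conversely, let $\mu\in W_{\mathrm{ind}}(G)$ be a probability distribution. The closed sets are the $T_j=\{b_1,\dots,b_j\}$, and $\mathrm{fa}(T_j)=\mathrm{fa}_{\widehat G}(b_j)$. Define $\delta_{b_j}$ as the ratio $\rho_\mu(T_j,\cdot)/\rho_\mu(T_{j-1},\cdot)$ at histories where the denominator is positive, and as uniform elsewhere. By (11), this is a rule.

The empty history has value $1$. By (11) and nonnegativity, every extension of a history of value $0$ has value $0$. Induction on $j$ using (10) now gives $\rho_{\mathbb P_\delta}=\rho_\mu$. Hence $\mathbb P_\delta=\mu$. ∎

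### B.2 All valid equations

Call a function of $x_{\mathrm{fa}(b)}$ *centered* for the decision $b$ if its sum over $x_b$ is zero. Such a function is a multiple of a difference of two rules. By multilinearity, $W(G)$ contains every product (1) in which some rules are replaced by centered functions.

**Lemma 3.** *If the decision $a$ is a parent of the decision $b$, then adding all arcs from $\mathrm{pa}(a)$ to $b$ does not change $W(G)$.*

*Proof.* A rule for $b$ in the enlarged graph has the form $1/|\mathcal X_b|+\phi$, where $\phi$ is a function of $x_{\mathrm{fa}(b)\cup\mathrm{pa}(a)}$ with zero sum over $x_b$. It suffices to write $\delta_a\phi$ as a sum of products of centered functions for $a$ and $b$ in $G$.

Choose a function $\chi$ on $\mathcal X_a$ with zero sum and no zero entry. Let $\phi_y$ be $\phi$ with $x_{\mathrm{pa}(a)}$ set to $y$. Then

$$\delta_a\phi=\sum_y\Big[\chi(x_a)\,\mathbf 1\{x_{\mathrm{pa}(a)}=y\}\Big]\Big[\frac{\delta_a(x_a\mid y)\,\phi_y}{\chi(x_a)}\Big].$$

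The first bracket is centered for $a$. The second depends only on $x_{\mathrm{fa}(b)}$, because $a\in\mathrm{pa}(b)$, and it is centered for $b$. ∎

*Proof of Theorem 5.* Write $Q=\mu/\prod_{u\in V^s}p_u$. If $\mu=\mathbb P_\delta$, then $Q=\prod_b\delta_b$. No decision outside $R_s$ has a parent in $R_s\cup\{s\}$. Summing over $x_{R_s}$ in reverse topological order therefore leaves $\prod_{b\notin R_s}\delta_b$, which does not involve $x_s$. So (9) holds on $W(G)$.

Conversely, suppose that (9) holds. Apply Lemma 3 to the arcs of $G$ between decisions, in topological order of their heads. This changes neither $W(G)$ nor the sets $I(b)$, so we may assume that $I(b)\subseteq\mathrm{pa}(b)$ for every decision $b$.

For each decision $b$, split $\mathbb R^{\mathcal X_b}$ into constant functions and functions of zero sum. This gives a unique decomposition

$$Q=\sum_{T\subseteq V^a}Q_T,$$

where $Q_T$ has zero sum over $x_b$ for each $b\in T$ and does not depend on the other decisions.

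Summing over $x_{R_s}$ annihilates the terms for which $T$ meets $R_s$, and multiplies the others by a constant. The projections onto the terms act only on decision coordinates. Hence (9) implies that $Q_T$ does not depend on $x_s$ when $T\cap R_s=\emptyset$.

Thus $Q_T$ depends only on $x_T$ and on the coordinates in $\bigcup_{b\in T}I(b)$. It is therefore a linear combination of products

$$\prod_{b\in T}\phi_b(x_b)\,\mathbf 1\{x_{I(b)}=z_{I(b)}\},$$

where each $\phi_b$ has zero sum. Each factor is centered for its decision. Giving the decisions outside $T$ their uniform rules, we conclude that $Q_T\prod_up_u\in W(G)$. Summing over $T$ gives $\mu\in W(G)$. ∎
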